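# A Square-Root Barrier for Structured Directional Pruning in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured directional pruning removes groups of weights during training and aims to finish in the flat valley of minimizers, so that retraining is unnecessary. We determine how many groups it must keep for least squares with $n$ Gaussian samples, labels independent of the design, Gaussian or zero initialization, and $m$ groups of size $k$. Let $m\to\infty$ with $k$ fixed and $n/(mk)\to\kappa\in(0,1)$. The valley contains points that keep a fraction $\kappa$ of the groups. We find an explicit $\rho_*$ such that, with high probability, every nearly interpolating dual averaging iterate keeps essentially a fraction $\rho_*$ or more. This holds simultaneously for all step sizes, threshold schedules and penalties that are symmetric functions of the group norms, convex or not. The solver AltSDP attains $\rho_*$ with a small step size and a sublinear threshold.

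For $k=1$ we have $\rho_*=\kappa$. For large $k$ and $\kappa$ of order $k^{-1/2}$, the ratio $\rho_*/\kappa$ has order $\sqrt k$, and no penalty that is invariant under relabelling the groups does better asymptotically. For fixed $\kappa$, the fraction removed is exponentially small in $k$. We also prove a lower bound on the loss at finite sizes, which one thresholded gradient step matches up to a constant.

## 1 Introduction

An overparameterized model fits its training data on a large set of parameters, often called the flat minimum valley. Some points of this valley are sparse. If training can be steered to one of them, the model is compressed at no cost in training loss.

Directional pruning [2] pursues this idea for individual weights. It uses a dual averaging method [3], which accumulates gradients in a dense vector and soft-thresholds that vector to obtain the weights. Li, Liu, Shao, Wang and Geng [1] extend the method to groups such as filters. Their solver AltSDP replaces the $\ell_1$ penalty by the group lasso.

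The limit theorem of [1] sends the learning rate to zero at a fixed time, so the threshold also tends to zero. It leaves open how many groups can be removed, and whether another schedule or penalty would remove more. We answer both questions for Gaussian least squares, where the Hessian is constant and the valley is exactly flat.

### 1.1 Contributions

All results assume a Gaussian design, independent labels, equal group sizes and a Gaussian or zero initialization. Theorems 1–3 take $m\to\infty$ with $k$ fixed.

First, we prove a lower bound $\rho_*$ on the fraction of groups kept by any nearly interpolating iterate (Theorem 1). It covers all dual averaging rules based symmetrically on group norms, even rules tuned after seeing the data. AltSDP attains it (Theorem 2), so within this class the algorithm of [1] cannot be improved.

Second, we allow any penalty that is invariant under relabelling the groups (Theorem 3). The group lasso remains asymptotically optimal as $k\to\infty$ with $\kappa\asymp k^{-1/2}$. In that regime it keeps order $\sqrt k$ times more groups than the sparsest interpolator.

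Third, we treat finite sizes for norm-based rules (Theorem 4). If the number of groups kept is below $n/\sqrt k$ by logarithmic factors, no amount of training lowers the loss by more than a constant factor relative to a single step.

### 1.2 Related Works

**Structured pruning:** Ferré et al. [4] separate neuron pruning from weight pruning when the weights are never trained. Here the weights are trained, and the obstruction lies in the algorithm rather than in the existence of a sparse model.

**Group lasso:** Sharp recovery thresholds for block-sparse signals appear in [5, 6], and degrees of freedom are studied in [7]. Our equation for $\rho_*$ is the degrees-of-freedom calibration of block soft thresholding at zero signal. Its form is therefore expected for the minimum-norm interpolator. To our knowledge, its role as a lower bound for all rules and all iterates is new.

**Barriers for penalties:** The closest work is by Celentano and Montanari [8], extended to rotationally invariant designs in [9]. They bound the estimation error of minimizers with symmetric convex penalties. The reduction of such a penalty to a monotone denoiser is used in [8] and, for SLOPE, in [10]. We bound group sparsity instead, and we require neither convexity nor convergence of the algorithm.

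**Proof techniques:** We use Gordon's inequality [11, 12] uniformly over interpolators, as in [13]. Inequality (7) below is a variant of the Wasserstein bound of Montanari and Zhou [14]. The Lyapunov function in Theorem 2 is the Bregman distance used for the sparse Kaczmarz method [15], with a growing threshold.

## 2 Structured Pruning in a Gaussian Valley

### 2.1 Structured Pruning

Write $w=(w_1,\dots,w_m)\in\mathbb R^d$ with $w_i\in\mathbb R^k$ and $d=mk$. Let $|\cdot|$ be the Euclidean norm, let $\|w\|_{\mathcal G}=\sum_i|w_i|$, and let $\operatorname{act}(w)$ be the number of nonzero groups. The design $A\in\mathbb R^{n\times d}$ has rows $a_1,\dots,a_n$, and the labels are $b\in\mathbb R^n$. The valley is $\{w:Aw=b\}$, and the relative residual is
$$\operatorname{res}(w)=|Aw-b|/|b|.$$

**Assumption 1.** We have $2\le n<d$. The entries of $A$ are independent $N(0,1)$ variables, and $b\ne0$ is fixed or independent of $A$. The initialization is $w^0=\sigma z_0$, where $\sigma\ge0$ and $z_0\sim N(0,I_d)$ is independent of $(A,b)$.

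Almost surely, any $\lceil n/k\rceil$ groups support a point of the valley, and no smaller set of groups does. Keeping arbitrary groups and retraining them thus achieves the optimal sparsity.

### 2.2 Problem Formulation

Let $\mathcal L$ be the span of $z_0,a_1,\dots,a_n$. Let $\Gamma_{\rm sym}$ be the group of permutations of the $m$ blocks. Let $\Gamma_{\rm rad}$ be generated by these permutations and by orthogonal maps within each block.

**Definition 1** (Reachable points). A point $w$ is $\Gamma$-reachable if some nonzero $v\in\mathcal L$ satisfies
$$\langle v,w\rangle\ge\langle\pi v,w\rangle\quad\text{for all }\pi\in\Gamma.\tag{1}$$
We say *radially reachable* when $\Gamma=\Gamma_{\rm rad}$ and *symmetrically reachable* when $\Gamma=\Gamma_{\rm sym}$.

For example, $w$ is radially reachable if it is obtained by rescaling the groups of $v$ by nonnegative factors without reversing the order of their norms. Section 3.1 shows that dual averaging produces reachable points.

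Let $R$ be the norm of a standard Gaussian vector in $\mathbb R^k$, and put $D(r)=\mathbb E[R(R-r)_+]$. This function decreases continuously and strictly from $k$ to $0$ on $[0,\infty)$. For $\kappa\in(0,1)$, define $r_*$ and $\rho_*$ by
$$D(r_*)=\kappa k,\qquad \rho_*=\mathbb P(R>r_*).\tag{2}$$

### 2.3 Difference from Directional Pruning

Stein's identity gives $D(r)=\mathbb E[(k-(k-1)r/R)\mathbf 1\{R>r\}]$. This separates the two settings.

- For $k=1$, we get $\rho_*=\kappa$, the optimal fraction.
- For $k\ge2$, we get $\rho_*>\kappa$.
- Heuristically, large Gaussian groups all have norm $\sqrt k+O(1)$. A threshold that removes many of them leaves a typical survivor only about $\sqrt k$ of its $k$ degrees of freedom.

## 3 Algorithm & Theoretical Analysis

### 3.1 Algorithm

Define group soft thresholding by $(S_\lambda v)_i=(1-\lambda/|v_i|)_+v_i$, with value $0$ when $v_i=0$. For least squares, AltSDP [1] starts from $v^0=w^0$, draws independent uniform indices $j_t\in\{1,\dots,n\}$, and iterates
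$$v^{t+1}=v^t-\gamma(\langle a_{j_t},w^t\rangle-b_{j_t})a_{j_t},\qquad w^{t+1}=S_{\lambda_{t+1}}v^{t+1},\tag{3}$$
where $\lambda_{t+1}=c\sqrt\gamma\,(t\gamma)^\mu$ and $\lambda_0=0$.

Now allow arbitrary step sizes, minibatches and momentum in the first update. In every case $v^t\in\mathcal L$. Replace the second update by
$$w^t\in\arg\min_w\ \tfrac12|w|^2-\langle v^t,w\rangle+\mathcal S_t(w),\tag{4}$$
where $\mathcal S_t$ is any $\Gamma$-invariant penalty, possibly nonconvex and dependent on the data. Comparing $w^t$ with $\pi^{-1}w^t$ in (4) gives (1). Hence $w^t$ is $\Gamma$-reachable whenever $v^t\ne0$.

**Remark 1.** The radial class includes the group versions of the lasso, SLOPE, MCP and SCAD, and the rule that keeps the $s$ largest groups. The symmetric class also includes the sparse group lasso and the $\ell_{1,\infty}$ penalty. We do not cover frozen masks, iterative hard thresholding, coordinatewise preconditioning, or penalties that favor prescribed groups.

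### 3.2 Theoretical Analysis

**Assumption 2.** The group size $k$ is fixed, $m\to\infty$, and $n/d\to\kappa\in(0,1)$.

We begin with the lower bound. All proofs are in the Appendix.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $\eta>0$ such that, with probability $1-e^{-\Omega(m)}$, every radially reachable $w$ with $\operatorname{res}(w)\le\eta$ satisfies*
$$\operatorname{act}(w)\ge(\rho_*-\varepsilon)m.$$

The next theorem shows that the bound is sharp.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ the following holds with probability $1-e^{-\Omega(m)}$ over the data. For every $w^0$, $c>0$, $\mu\in(0,1)$ and $0<\gamma\le1/\max_j|a_j|^2$, the iterates (3) satisfy, almost surely over the sampled indices,*
$$\frac1T\sum_{t\le T}\operatorname{res}(w^t)^2\to0,\qquad\limsup_{t\to\infty}\operatorname{act}(w^t)\le(\rho_*+\varepsilon)m.$$

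Thus AltSDP keeps $(\rho_*\pm\varepsilon)m$ groups at a set of times of density one.

We now drop the requirement that the penalty depend only on group norms. Let $\zeta\sim N(0,1)$ have distribution function $\Phi$.

**Theorem 3.** *There is a number $\rho_\circ=\rho_\circ(k,\kappa)\le\rho_*$ such that Theorem 1 holds for all symmetrically reachable points with $\rho_\circ$ in place of $\rho_*$. Moreover:*

*(a) If $\kappa\sqrt k>1$, then $\rho_\circ\ge\Phi(\kappa\sqrt k-1)$.*

*(b) If $k\to\infty$ and $\kappa\sqrt{2k}\to\alpha\in(0,\infty)$, then $\rho_\circ$ and $\rho_*$ both converge to $\Phi(x_\alpha)$, where $\mathbb E(\zeta+x_\alpha)_+=\alpha$.*

**Remark 2.** In (b), the number of groups kept exceeds the optimum by a factor asymptotic to $\sqrt{2k}\,\Phi(x_\alpha)/\alpha$. To illustrate (a), take $k=576$, the size of a $3\times3\times64$ filter, and $\kappa=1/4$. The valley contains points with three quarters of the groups removed. As $m\to\infty$ and the residual tends to zero, reachable points remove a fraction at most $1-\Phi(5)<3\times10^{-7}$.

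The last theorem needs no limit, allows $k$ to exceed $m$, and quantifies the loss.

**Theorem 4.** *There is an absolute constant $K$ with the following property. Under Assumption 1, let $1\le s\le m/2$ and $\Lambda=\log(em/s)$, and suppose that*
$$n\ge Ks\big(\sqrt{k\Lambda}+\Lambda\big).$$
*Then, with probability at least $1-Ke^{-s\Lambda}$,*
$$\frac1K\cdot\frac{n}{n+sk}\le\inf_w\operatorname{res}(w)^2\le\frac{16n}{n+sk},$$
*where the infimum is over radially reachable $w$ with $\operatorname{act}(w)\le s$. The upper bound is achieved by keeping the $s$ largest groups of $A^\top b$ and rescaling the result.*

The upper bound is one full gradient step from zero with a tuned step size. When also $s\ge n/k$, retraining any $s$ groups would give zero loss.

## 4 Conclusions

In Gaussian least squares with independent labels, AltSDP asymptotically keeps as few groups as any symmetric norm-based dual averaging rule that reaches the valley. This can still be order $\sqrt k$ times more than the valley requires, although there is no such gap for individual weights. Closing the gap requires leaving the reachable set, for example by freezing a mask. We do not know whether $\rho_\circ=\rho_*$ for every finite $k$, and we make no claim about nonlinear networks or sparse teachers.

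## A Proof of Main Theorems

### A.1 Proof of Theorem 1

**Coordinates.** Condition on $b$ and rotate $\mathbb R^n$ so that $b=|b|e_1$. This preserves the law of $A$, the space $\mathcal L$ and the residual. Let $z_1$ be the first row of $A$, let $G$ consist of the remaining rows, and put $N=\sqrt{n-1}$. Every nonzero element of $\mathcal L$ is a positive multiple of
$$v(\beta,y)=\beta_0z_0+\beta_1z_1+G^\top y,\qquad|\beta|^2+|y|^2=1.$$
For $w\in\mathbb R^d$, put $\tau=(\langle z_0,w\rangle^2+\langle z_1,w\rangle^2)^{1/2}$ and $\xi=|Gw|$. Then
$$\langle v(\beta,y),w\rangle\le|\beta|\tau+|y|\xi,\tag{5}$$
$$\xi^2\le\operatorname{res}(w)^2(\xi^2+\tau^2).\tag{6}$$
Inequality (6) holds because $\operatorname{res}(w)$ is at least the sine of the angle between $Aw$ and $b$. Both (1) and the ratio $\xi^2/(\xi^2+\tau^2)$ are unchanged when $w$ is normalized.

The following lemma is proved in A.5. Let $h\in\mathbb R^d$ and $g\in\mathbb R^{n-1}$ be additional independent standard Gaussian vectors.

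**Lemma 1.** *Let $\mathcal T\subset\mathbb R^d$ be nonempty and compact, and let $\Delta>0$. Let $\mathcal F$ be the event that $\big||g|-N\big|\le\Delta$ and that every combination of $z_0,z_1,h$ with a unit coefficient vector lies in $\mathcal T$. With probability at least $1-4\mathbb P(\mathcal F^c)$, for all unit vectors $(\beta,y)$ and $w$,*
$$\operatorname{dist}(v(\beta,y),\mathcal T)\le(N+\Delta)|y|,\tag{7}$$
$$\sqrt{\tau^2+(N-\xi)_+^2}\le\max_{x\in\mathcal T}\langle x,w\rangle+\Delta.\tag{8}$$

**A typical event.** Under Assumption 2, fix deterministic vectors $\bar h\in(\mathbb R^k)^m$ whose empirical block laws converge to $N(0,I_k)$ in the Wasserstein distance $W_2$. Put
$$f(x)=\min_{\pi\in\Gamma_{\rm sym}}|x-\pi\bar h|,\qquad\Delta=\eta\sqrt m,\qquad\mathcal T=\{f\le\Delta\}.$$
The function $f$ is $1$-Lipschitz, and $f(x)/\sqrt m$ is the $W_2$ distance between the two empirical block laws. Hence $f(h)=o(\sqrt m)$ in probability, and Gaussian concentration gives $\mathbb P(f(h)>\Delta/2)=e^{-\Omega(m)}$ for fixed $\eta$.

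The matrix with columns $z_0,z_1,h$ has norm at most $3\sqrt d$, except with probability $e^{-\Omega(m)}$. Take a net of the unit sphere in $\mathbb R^3$ with mesh $\eta/(6\sqrt k)$, whose size does not depend on $m$. A union bound and the concentration of $|g|$ give $\mathbb P(\mathcal F^c)=e^{-\Omega(m)}$.

By Lemma 1, there is an event $\mathcal E(m,\eta)$ of probability $1-e^{-\Omega(m)}$ on which, for all unit $(\beta,y)$ and $w$,
$$f(v(\beta,y))\le N|y|+2\Delta,\tag{9}$$
$$\sqrt{\tau^2+(N-\xi)_+^2}\le\max_{\pi\in\Gamma_{\rm sym}}\langle\pi\bar h,w\rangle+2\Delta.\tag{10}$$
Call a sequence of realizations *typical* if $m\to\infty$, $\eta\to0$, and each realization lies in $\mathcal E(m,\eta)$. If a property holds eventually along every typical sequence, then it holds on $\mathcal E(m,\eta)$ for some fixed $\eta$ and all large $m$. Otherwise a diagonal choice would give a typical sequence violating it.

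**Certificates.** For $\rho\in(0,1)$, a *$\rho$-certificate* consists of square-integrable random vectors $Z,U\in\mathbb R^k$ and a closed set $\mathcal C\subset\mathbb R^k$ such that
$$Z\sim N(0,I_k),\qquad\mathbb E\langle Z,U\rangle=\kappa k,\qquad\mathbb P(Z\in\mathcal C)\ge1-\rho,$$
and, almost surely,
$$|U|^2\le\langle Z-z',U\rangle\quad\text{for all }z'\in\mathcal C.\tag{11}$$
The following proposition is proved in A.6.

**Proposition 1.** *Let $\rho\in(0,1)$. Suppose that, along a typical sequence, there are $\Gamma$-reachable points $w$ with $\operatorname{res}(w)\le\eta$ and $\operatorname{act}(w)\le\rho m$. Then a $\rho$-certificate exists. If $\Gamma=\Gamma_{\rm rad}$, the set $\mathcal C$ can be taken invariant under $O(k)$.*

*Proof of Theorem 1.* It suffices to show that a $\rho$-certificate with invariant $\mathcal C$ forces $\rho\ge\rho_*$. Choose $r$ with $\mathbb P(R>r)=\rho$. The set $\mathcal C$ contains a point of norm at least $r$. Otherwise, being closed, it would lie in a smaller ball and have measure below $1-\rho$.

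When $U\ne0$, rotate this point into the direction of $U$. Then (11) gives $|U|^2\le(|Z|-r)|U|$. Hence $|U|\le(|Z|-r)_+$ almost surely, and
$$\kappa k=\mathbb E\langle Z,U\rangle\le D(r).$$
By (2), $r\le r_*$, so $\rho\ge\rho_*$. ∎

### A.2 Proof of Theorem 2

Almost surely $A$ has full row rank, and minimum-norm duality gives
$$p_*:=\min_{Aw=b}\|w\|_{\mathcal G}=\max\{\langle b,y\rangle:|(A^\top y)_i|\le1\text{ for all }i\},$$
with both optima attained.

**Step 1: with probability $1-e^{-\Omega(m)}$, every dual optimum has at most $(\rho_*+\varepsilon)m$ tight constraints.**

The claim is invariant under rotating and scaling $b$. We therefore take $b=e_1$ and work along a typical sequence. Let $\nu(x)$ list the group norms of $x$ in decreasing order. This map is $1$-Lipschitz. Put $\bar\nu=\nu(\bar h)$ and $u=(\bar\nu-r_*)_+$, and define positive numbers $q_*,\beta_*$ by
$$q_*^2=\frac{\mathbb E(R-r_*)_+^2}{\kappa k},\qquad\beta_*^2=\frac{r_*\mathbb E(R-r_*)_+}{\kappa k}.$$
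By (2), $q_*^2+\beta_*^2=1$. Up to errors $o(m)$, convergence in $W_2$ gives
$$|u|^2=N^2q_*^2,\qquad r_*\sum_iu_i=N^2\beta_*^2,\qquad\langle u,\bar\nu\rangle=N^2.$$

If $Aw=e_1$, then $\xi=0$ and $\tau\ge1$. Applying (10) to $w/|w|$ and using the rearrangement inequality, we get
$$\sqrt{1+N^2|w|^2}\le\langle\bar\nu,\nu(w)\rangle+2\Delta|w|\le r_*\|w\|_{\mathcal G}+\tilde qN|w|,$$
where $\tilde q=(|u|+2\Delta)/N\to q_*$. By Cauchy–Schwarz, the left side is at least $\sqrt{1-\tilde q^2}+\tilde qN|w|$. Thus $p_*\ge\beta_*/r_*-o(1)$.

Let $\bar y$ be a dual optimum. Put $r=1/|\bar y|$, write $r\bar y=(\beta_1,y)$, and let $v=rA^\top\bar y$. All group norms of $v$ are at most $r$, with equality at the tight constraints. Also $\beta_1/r=p_*$, so $r/r_*\le\beta_1/\beta_*+o(1)$.

For $e=\bar\nu-\nu(v)$, this bound and (9) give
$$\langle u,e\rangle\ge N^2(1-\beta_1\beta_*)-o(m),\qquad|e|^2\le N^2(1-\beta_1^2)+o(m).$$
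Expanding the square,
$$|e-u|^2\le-N^2(\beta_1-\beta_*)^2+o(m).$$
So $\nu(v)$ is within $o(\sqrt m)$ of $\min(\bar\nu,r_*)$, and the empirical law of the group norms of $v$ converges to the law of $\min(R,r_*)$. The only atom of this law has mass $\rho_*$. Since all tight groups have the same norm, their fraction is at most $\rho_*+o(1)$.

**Step 2: the iterates approach the dual optimal set.**

Return to the original rows and fix the data. Constants $C$ may now depend on the data and the hyperparameters, but not on $t$. Let $\bar w,\bar y$ be primal and dual optima, and define
$$B(v,\lambda)=\tfrac12|S_\lambda v|^2+\tfrac12|\bar w|^2+\lambda p_*-\langle v,\bar w\rangle.$$
The blocks of $v-S_\lambda v$ have norm at most $\lambda$, so $B(v,\lambda)\ge\frac12|S_\lambda v-\bar w|^2$. The gradient $\nabla_vB=S_\lambda v-\bar w$ is $1$-Lipschitz in $v$. Moreover,
$$\partial_\lambda B=p_*-\|S_\lambda v\|_{\mathcal G}\le\langle\bar y,b-AS_\lambda v\rangle.\tag{12}$$

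Put $B_t=B(v^t,\lambda_t)$, $e_t=|Aw^t-b|$ and $d_t=\lambda_{t+1}-\lambda_t$. Smoothness and the bound on $\gamma$ give
$$B(v^{t+1},\lambda_t)\le B_t-\tfrac\gamma2(\langle a_{j_t},w^t\rangle-b_{j_t})^2.$$
For $\lambda\in[\lambda_t,\lambda_{t+1}]$ we have $|S_\lambda v^{t+1}-w^t|\le C(e_t+d_t)$. By (12), raising the threshold adds at most $Cd_t(e_t+d_t)$ to $B$. Taking the conditional expectation and using Young's inequality,
$$\mathbb E_tB_{t+1}\le B_t-\frac{\gamma}{4n}e_t^2+Cd_t^2.\tag{13}$$

Since $d_t^2/\lambda_{t+1}=O(t^{\mu-2})$, these terms are summable. Divide (13) by $\lambda_{t+1}$ and use $\lambda_{t+1}\ge\lambda_t$. The almost supermartingale theorem [16] shows that, almost surely, $B_t/\lambda_t$ converges and $\sum_te_t^2/\lambda_{t+1}<\infty$. Kronecker's lemma gives $\sum_{t\le T}e_t^2=o(T^\mu)$, which is the first assertion. Kronecker's lemma and (13) also give $\mathbb EB_t=o(\lambda_t)$. By Fatou's lemma, $B_t/\lambda_t\to0$ almost surely.

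Write $v^t=w^0+A^\top y^t$. We have $|w^t|=o(\sqrt{\lambda_t})$ and $|v_i^t|\le\lambda_t+|w^t|$. Since $A^\top$ is injective, $y^t/\lambda_t$ is bounded, and its limit points are dual feasible. They are also optimal, because
$$B_t\ge\lambda_tp_*-\langle w^0,\bar w\rangle-\langle y^t,b\rangle.$$

Suppose a set of groups is the active set infinitely often. Along those times, each of its members satisfies $|v_i^t|>\lambda_t$. At a limit point along those times, all its members are therefore tight. Step 1 bounds the size of the set. ∎

### A.3 Proof of Theorem 3

Let $\rho_\circ$ be the infimum of all $\rho$ for which a $\rho$-certificate exists. The lower bound follows from Proposition 1. Taking $U=(1-r_*/|Z|)_+Z$ and the ball of radius $r_*$ for $\mathcal C$ gives a $\rho_*$-certificate, so $\rho_\circ\le\rho_*$.

We use the Gaussian isoperimetric inequality [17]. If a Borel set $\mathcal C$ has standard Gaussian measure at least $1-\rho$, then for $t\ge0$,
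$$\mathbb P(\operatorname{dist}(Z,\mathcal C)>t)\le\mathbb P(\zeta+\Phi^{-1}(\rho)>t).\tag{14}$$

**Part (a).** For any $\rho$-certificate, (11) gives $|U|\le\operatorname{dist}(Z,\mathcal C)$. By Cauchy–Schwarz and (14),
$$\kappa k\le\sqrt k\,\big\|(\zeta+\Phi^{-1}(\rho))_+\big\|_{L^2}\le\sqrt k\,\big(1+\Phi^{-1}(\rho)_+\big).$$
This proves (a).

**Part (b).** The variable $\sqrt2(R-\sqrt k)$ converges in law to $\zeta$ and has bounded second moment. For fixed $x$, it follows that
$$D(\sqrt k-x/\sqrt2)\big/\sqrt{k/2}\to\mathbb E(\zeta+x)_+.$$
By monotonicity, $\sqrt2(\sqrt k-r_*)\to x_\alpha$, so $\rho_*\to\Phi(x_\alpha)$.

It remains to show that, if $\rho\in(0,1)$ is fixed and $\rho$-certificates exist along a sequence $k\to\infty$, then
$$\alpha\le\mathbb E(\zeta+\Phi^{-1}(\rho))_+.\tag{15}$$
Put $\theta=Z/|Z|$ and
$$Y=\min_{z'\in\mathcal C}\big(\langle\theta,Z-z'\rangle^2+|Z-z'|^2\big)^{1/2}.$$
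Condition (11) says that $U$ lies in the ball with center $(Z-z')/2$ and radius $|Z-z'|/2$. Hence $\langle\theta,U\rangle\le\frac12(\langle\theta,Z-z'\rangle+|Z-z'|)$ for every $z'\in\mathcal C$, and so $\langle\theta,U\rangle\le Y/\sqrt2$.

Also $Y\le\sqrt2\operatorname{dist}(Z,\mathcal C)$, so (14) bounds the tail of $Y$ uniformly in $k$. Therefore
$$\kappa k\le\mathbb E[|Z|Y]/\sqrt2=\sqrt{k/2}\,\mathbb EY+O(1).$$
By the reverse Fatou lemma, (15) follows once we show that, for $t>0$,
$$\limsup_k\mathbb P(Y>t)\le\mathbb P(\zeta+\Phi^{-1}(\rho)>t).\tag{16}$$

Represent $Z$ as $T(X,\zeta)=\varphi_k(\zeta)X/|X|$. Here $(X,\zeta)$ is standard Gaussian in $\mathbb R^{k+1}$, and $\varphi_k$ is the increasing map that sends the law of $\zeta$ to that of $R$. Convergence of quantiles gives $\varphi_k(x)-\sqrt k\to x/\sqrt2$ uniformly on bounded sets.

Fix $0<t'<t$ and $0<\varepsilon<1-\rho$. Choose a constant $C$ such that
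$$\mathcal K=\{|\zeta|\le C,\ \big||X|-\sqrt k\big|\le C\}$$
has probability at least $1-\varepsilon$ for all $k$. Take two points $(X,\zeta),(X',\zeta')$ of $\mathcal K$ at distance at most $t'$. Let $z,z'$ be their images under $T$, with directions $\theta,\theta'$. Since $|X||X'||\theta-\theta'|^2\le|X-X'|^2$, we have, uniformly over such pairs,
$$|z-z'|^2=(|z|-|z'|)^2+|z||z'||\theta-\theta'|^2\le\tfrac12(\zeta-\zeta')^2+|X-X'|^2+o(1),$$
$$\langle\theta,z-z'\rangle=|z|-|z'|+\tfrac12|z'||\theta-\theta'|^2=(\zeta-\zeta')/\sqrt2+o(1).$$
Thus $\langle\theta,z-z'\rangle^2+|z-z'|^2\le t'^2+o(1)$.

For large $k$, it follows that $Y\le t$ at every point of $\mathcal K$ within distance $t'$ of $\mathcal K\cap T^{-1}(\mathcal C)$. The latter set has measure at least $1-\rho-\varepsilon$. By (14) in $\mathbb R^{k+1}$,
$$\mathbb P(Y>t)\le\varepsilon+\mathbb P(\zeta+\Phi^{-1}(\rho+\varepsilon)>t').$$
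Letting $\varepsilon\downarrow0$ and $t'\uparrow t$ proves (16). ∎

### A.4 Proof of Theorem 4

Put $p=2s$, and let $\nu_p(x)$ list the $p$ largest group norms of $x$ in decreasing order. We apply Lemma 1 with
$$\mathcal T=\{x:|\nu_p(x)-\sqrt k\,\mathbf 1|\le\Delta\},\qquad\Delta=K_1\sqrt{s\Lambda}.$$

**The event $\mathcal F$.** Let $H_i$ be the $k\times3$ matrix formed by the $i$-th blocks of $z_0,z_1,h$, and put $J_i=\max_{|x|=1}\big||H_ix|-\sqrt k\big|$. The $J_i$ are independent. The singular value bounds of [18] give $\mathbb P(J_i>\sqrt3+t)\le2e^{-t^2/2}$; for $k<3$ only the upper bound is needed. Hence $\mathbb Ee^{J_i^2/K_0}\le2$ for an absolute constant $K_0$, and
$$\mathbb P\Big(\max_{|I|=p}\sum_{i\in I}J_i^2>\Delta^2\Big)\le\binom mp2^pe^{-\Delta^2/K_0}\le e^{2s\Lambda-\Delta^2/K_0}.$$
Together with the concentration of $|g|$, this gives $\mathbb P(\mathcal F^c)\le3e^{-s\Lambda}$ for a large absolute constant $K_1$.

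**Lower bound.** The point $w=0$ has residual $1$. Otherwise normalize $w$, and let $v=v(\beta,y)$ satisfy (1). Put $\omega=\nu_p(w)$ and $M=\sqrt k\sum_i\omega_i$. Since $\operatorname{act}(w)\le s$, we have $\sum_i\omega_i\le\sqrt s$ and $M\le\sqrt{sk}$. By (8) and the rearrangement inequality,
$$\tau^2+(N-\xi)_+^2\le(M+2\Delta)^2.\tag{17}$$

Radial reachability gives $\langle v,w\rangle=\langle\omega,\nu_p(v)\rangle$. By (7), $|\nu_p(v)-\sqrt k\,\mathbf 1|\le N|y|+2\Delta$. Both $\omega$ and $\nu_p(v)$ are nonincreasing, so Chebyshev's sum inequality yields
$$\langle v,w\rangle\ge\frac1p\sum_i\omega_i\sum_i\nu_p(v)_i\ge M-\frac{N|y|+2\Delta}{\sqrt2}.$$
Combining this with (5) and Cauchy–Schwarz,
$$(M-2\Delta)_+^2\le\tau^2+(\xi+N/\sqrt2)^2.\tag{18}$$

If $\xi\le N/16$, then (17) and (18) imply
$$\frac{N^2}4\le(N-\xi)^2-(\xi+N/\sqrt2)^2\le8\sqrt{sk}\,\Delta+16\Delta^2.$$
For large $K$ this contradicts the hypothesis on $n$. Hence $\xi>N/16$. For large $K$ we also have $\tau\le M+2\Delta\le\sqrt{sk}+N$, and (6) gives the lower bound.

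**Upper bound.** Keep the $s$ largest groups of $z_1=A^\top b/|b|$ and normalize to obtain $w$. This point is radially reachable and independent of $G$. Except with probability $2e^{-\Omega(n)}$,
$$\langle z_1,w\rangle\ge\sqrt{s/m}\,|z_1|\ge\tfrac12\sqrt{sk},\qquad\xi\le2\sqrt n.$$
The best positive multiple of $w$ has squared relative residual
$$\frac{\xi^2}{\xi^2+\langle z_1,w\rangle^2}\le\frac{16n}{n+sk}.$$
Since $n\ge Ks\Lambda$, the failure probability is absorbed in the stated bound. ∎

### A.5 Proof of Lemma 1

We use Gordon's inequality [11] in the form given in [12]. Let $G$ be a standard Gaussian matrix, and let $g,h$ be independent standard Gaussian vectors of the matching dimensions. For compact sets $S_1,S_2$, continuous $\psi$ and real $t$,
$$\mathbb P\Big(\min_{x\in S_1}\max_{u\in S_2}\big[\langle u,Gx\rangle+\psi(x,u)\big]<t\Big)\le2\,\mathbb P\Big(\min_{x\in S_1}\max_{u\in S_2}\big[|x|\langle g,u\rangle+|u|\langle h,x\rangle+\psi(x,u)\big]\le t\Big).$$
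No convexity is required. We deduce that, for every $\sigma$-compact set $Q$ of pairs $(x,z)$,
$$\mathbb P\big(\exists(x,z)\in Q:Gx=z\big)\le2\,\mathbb P\big(\exists(x,z)\in Q:\big||x|g-z\big|\le\langle h,x\rangle\big).\tag{19}$$
For compact $Q$, append independent Gaussian columns to $G$. Take $S_1=\{(x,\epsilon z):(x,z)\in Q\}$, the unit sphere for $S_2$, and $\psi=-\langle u,z\rangle$, and replace $h$ by $-h$. Letting $\epsilon\downarrow0$ and then $t\downarrow0$ gives (19). The general case follows by taking increasing unions.

Now condition on $z_0,z_1$.

**Inequality (7).** Apply (19) to $G^\top$, with the roles of $g$ and $h$ exchanged. Let $Q$ consist of the pairs $(y,z)$ for which some $\beta$ with $|\beta|^2+|y|^2=1$ satisfies
$$\operatorname{dist}(\beta_0z_0+\beta_1z_1+z,\mathcal T)>(N+\Delta)|y|.$$
Suppose that $\mathcal F$ holds and $\big||y|h-z\big|\le\langle g,y\rangle$. Then $\beta_0z_0+\beta_1z_1+|y|h\in\mathcal T$, so the distance above is at most $|g||y|\le(N+\Delta)|y|$. Thus the event on the right of (19) is disjoint from $\mathcal F$.

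**Inequality (8).** Apply (19) to $G$. Let $Q$ consist of the pairs $(w,z)$ with $|w|=1$ that violate (8) when $\xi$ is replaced by $|z|$. Suppose that $\mathcal F$ holds and $|g-z|\le\langle h,w\rangle$. Then $(N-|z|)_+\le\langle h,w\rangle+\Delta$, so
$$\sqrt{\tau^2+(N-|z|)_+^2}\le\sqrt{\tau^2+\langle h,w\rangle^2}+\Delta\le\max_{x\in\mathcal T}\langle x,w\rangle+\Delta.$$
The last step holds because $\sqrt{\tau^2+\langle h,w\rangle^2}$ is the inner product of $w$ with a unit combination of $z_0,z_1,h$. Again the event on the right of (19) is disjoint from $\mathcal F$.

Averaging over $z_0,z_1$, each inequality fails with probability at most $2\mathbb P(\mathcal F^c)$. ∎

### A.6 Proof of Proposition 1

Normalize $w$, which is nonzero once $\eta<1$. Let $v=v(\beta,y)$ satisfy (1), and put $q=|y|$. Let $h'$ be a block permutation of $\bar h$ that maximizes $M=\langle h',w\rangle$.

We have $M=O(\sqrt m)$. Hence (10) gives $\tau=O(\sqrt m)$, and (6) gives $\xi=o(\sqrt m)$. Put $L=\sqrt{\tau^2+N^2}$, which has order $\sqrt m$. By (9), some block permutation $v'$ of $v$ satisfies $|e|\le qN+o(\sqrt m)$, where $e=h'-v'$.

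**A chain of near equalities.** Each inequality below holds up to an error $o(\sqrt m)$:
$$L\le M=\langle v',w\rangle+\langle e,w\rangle\le\langle v,w\rangle+|e|\le|\beta|\tau+qN\le L.$$
The four inequalities use (10), (1), (5) and Cauchy–Schwarz, in that order. Since the two ends agree, every step is tight up to $o(\sqrt m)$. With this error,
$$M=L,\qquad\langle v',w\rangle=\langle v,w\rangle,\qquad\langle e,w\rangle=|e|=qN.$$
Tightness of the last step shows that the unit vectors $(|\beta|,q)$ and $(\tau,N)/L$ differ by $o(1)$. Thus $q=N/M+o(1)$. Expanding the square gives $|e-qNw|^2=o(m)$.

Put $u=(N^2/M)w$ and $\tilde v=h'-u$. Then
$$|u|=O(\sqrt m),\qquad\langle h',u\rangle=N^2,\qquad|\tilde v-v'|=o(\sqrt m).$$
By (1), $\max_{\pi\in\Gamma}\langle\pi v',w\rangle=\langle v,w\rangle$. Consequently,
$$\max_{\pi\in\Gamma}\langle\pi\tilde v,u\rangle\le\langle\tilde v,u\rangle+o(m).\tag{20}$$

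**The limit law.** The empirical laws of the pairs $(h'_i,u_i)$ have bounded second moments. Pass to a subsequence along which they converge weakly to the law of some square-integrable pair $(Z,U)$. Then $Z\sim N(0,I_k)$.

The values $|h'_i|^2$ are uniformly integrable by $W_2$ convergence. By Cauchy–Schwarz, so are the products $\langle h'_i,u_i\rangle$. Hence $\mathbb E\langle Z,U\rangle=\lim N^2/m=\kappa k$. The portmanteau theorem gives $\mathbb P(U=0)\ge1-\rho$.

Let $\mathcal C_0$ be the closed set of all $z'$ such that $(z',0)$ is in the support of $(Z,U)$. Then $\mathbb P(Z\in\mathcal C_0)\ge1-\rho$. Let $H=\{I\}$ if $\Gamma=\Gamma_{\rm sym}$, and $H=O(k)$ if $\Gamma=\Gamma_{\rm rad}$. Put $\mathcal C=H\mathcal C_0$, which is closed.

**Verification of (11).** Suppose that a support point $(z,\bar u)$, a point $z'\in\mathcal C_0$ and a map $O\in H$ satisfy
$$\langle z-\bar u,\bar u\rangle<\langle Oz',\bar u\rangle.$$
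Then $\bar u\ne0$. Take small disjoint neighborhoods of $(z,\bar u)$ and $(z',0)$. For large $m$, each contains a fixed positive fraction of the pairs $(h'_i,u_i)$.

Match equally many indices from the two families and exchange the corresponding blocks of $\tilde v$, applying $O$ to each block that moves into the first family. This operation belongs to $\Gamma$. At an index of the first family, the inner product with $u$ rises by an amount close to $\langle Oz',\bar u\rangle-\langle z-\bar u,\bar u\rangle>0$. At an index of the second family, its change is close to zero. For small enough neighborhoods the total gain is $\Omega(m)$, which contradicts (20).

Thus (11) holds on the support, and $(Z,U,\mathcal C)$ is the required certificate. ∎
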